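\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,geometry,algorithm,algorithmic}
\biboptions{sort&compress}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lmin}{\lambda_{\min}^{+}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}
\begin{frontmatter}

\title{The worst-case convergence rate of the randomized block subsampling Kaczmarz-Motzkin method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized block subsampling Kaczmarz-Motzkin method samples $\beta$ of the $m$ equations of a linear system and projects onto the $\delta$ most violated ones. We prove a convergence bound that is never weaker than the one of Zhang and Li, and whose guaranteed error reduction can be larger by a factor of order $\delta$. For a matrix $A$ with unit rows, it improves the randomized Kaczmarz rate by a factor of order
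$$\frac{\delta}{\min\{\delta,\ \beta-\delta+1,\ 1+\beta\|A\|_2^2/m\}}.$$
A lower bound valid at every iteration shows that this factor is optimal up to an absolute constant, for all $\beta$ and $\delta$ with $m\geq32\delta$.
\end{abstract}

\begin{keyword}
Kaczmarz method; Motzkin method; block projection; greedy sampling; lower bound
\MSC[2010] 65F10, 65F20
\end{keyword}
\end{frontmatter}

\section{Introduction}
We are concerned with a solvable system of linear equations
\begin{equation}\label{eq:system}
Ax=b,\qquad 0\neq A\in\mathbb{R}^{m\times n},\quad m\geq2,
\end{equation}
and its solution $x^\star=A^\dagger b$ of least Euclidean norm. Let $\lmin$ and $\lmax$ be the smallest positive and the largest eigenvalue of $A^TA$, and call $A$ \emph{standardized} if its rows have unit norm. For such a matrix, the randomized Kaczmarz (RK) method \cite{SV}, the Motzkin method \cite{MS} and the sampling Kaczmarz-Motzkin (SKM) method \cite{DHN,HM} all multiply the expected squared error by at most $1-\lmin/m$ per iteration. A block method enforces $\delta$ equations at once, and one hopes to gain a factor $\delta$ in this rate.

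Much is known when the blocks are drawn independently of the iterate. Needell and Tropp \cite{NT} analyzed the randomized block Kaczmarz (RBK) method through row pavings, and Necoara \cite{Nec} treated averaged updates. Recent bounds cover uniform sampling after a Hadamard transform \cite{DNRY}, volume sampling \cite{XXZ} and arbitrary static samplings \cite{XY}. These results do not apply to blocks that depend on the residual. The rates proved for greedy blocks, e.g., in \cite{NZ,ZL21}, involve the largest eigenvalue of the selected block, which may be as large as $\delta$ and then cancels the gain.

In 2022, Zhang and Li \cite{ZL} introduced the randomized block subsampling Kaczmarz-Motzkin (RB-SKM) method. It draws a set $\tau_k$ of $\beta$ rows, and keeps the set $\I_k$ of the $\delta$ rows on which $r^k=b-Ax^k$ is largest in magnitude. With $\E^k$ denoting expectation given the first $k$ iterations, their main result \cite[Theorem 1]{ZL} is
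\begin{equation}\label{eq:old}
\E^k\|x^{k+1}-x^\star\|_2^2\leq\Big(1-\frac{\delta}{\xi_k}\frac{\beta}{m}\frac{\lmin}{\Lambda_1}\Big)\|x^k-x^\star\|_2^2,
\qquad
\xi_k=\frac{\E^k\|r^k_{\tau_k}\|_2^2}{\E^k\min_{i\in\I_k}(r^k_i)^2},
\end{equation}
where $\Lambda_1$ is the largest squared spectral norm of a block that can be selected. We know of no later improvement for general $\beta$ and $\delta$. This estimate has two limitations. First, $\xi_k$ can be infinite, so \eqref{eq:old} gives no uniform rate. Second, and more seriously, every iteration is charged for the worst block, however unlikely that block is.

We remove both limitations without changing the method. We show that $\Lambda_1$ may be replaced by either of two explicit constants that involve no submatrix norms. For a standardized matrix with $\lmax\leq L$, the resulting convergence factor is
\begin{equation}\label{eq:K}
\Big(1+\frac{\delta}{4K}\frac{\lmin}{m}\Big)^{-1},\qquad
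K=\min\Big\{\delta,\ \beta-\delta+1,\ 1+\frac{\beta L}{m}\Big\}.
\end{equation}
We then construct systems on which the speedup stays of order $\delta/K$ throughout the run. Thus $K$ is the true worst-case cost of choosing the block greedily.

Section \ref{sec:upper} contains the new convergence theorem and its relation to earlier results. Section \ref{sec:lower} proves the matching lower bound, and Section \ref{sec:end} lists some remaining questions.

\section{Convergence of the RB-SKM method}\label{sec:upper}

We begin with notation and two lemmas. Let $[m]=\{1,\dots,m\}$, let $A^{(i)}$ be the $i$th row of $A$, and let $A_\I$ and $y_\I$ be the restrictions of $A$ and of a vector $y$ to the rows in $\I$. The matrix $P_\I=A_\I^\dagger A_\I$ is the orthogonal projector onto $\mathrm{range}(A_\I^T)$. With $R=\max_i\|A^{(i)}\|_2^2$, put
$$
\Lambda_2=R+\frac{\beta-1}{m-1}(\lmax-R),\qquad
\Lambda_3=\big(1+4(\beta-\delta)\big)R+\frac{\beta}{m}\lmin .
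$$
Note that $R\leq\lmax$ and $\Lambda_1\leq\delta R$.

In both lemmas, $1\leq\delta\leq\beta\leq m$, the set $\tau$ is a uniformly random $\beta$-subset of $[m]$, and $\I$ consists of the $\delta$ smallest elements of $\tau$. This sampling underlies the ordered SGD method of Kawaguchi and Lu \cite{KL}, who computed the probabilities $\PP(j\in\I)$. We need the joint probabilities as well. The first lemma is an expected separable overapproximation in the sense of \cite{QR}. Its case $\delta=\beta$ is known from that literature, and the point here is that the same constant works for every $\delta$.

\begin{lemma}\label{lem:eso}
For every $y\in\mathbb{R}^m$, we have $\E\|A_\I^Ty_\I\|_2^2\leq\Lambda_2\,\E\|y_\I\|_2^2$.
\end{lemma}
\begin{proof}
For $\delta=1$ this follows from $R\leq\Lambda_2$, so let $\delta\geq2$. Put $\theta=\frac{\beta-1}{m-1}$ and $\pi_j=\PP(j\in\I)$. For $i<j$, we have $\PP(i,j\in\I)=\PP(i\in\tau,\,j\in\I)$. By symmetry this number is the same for all $i<j$, and we call it $\chi_j$. Set $\chi_1=\chi_2$ and $\chi_{m+1}=0$. We claim that
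\begin{equation}\label{eq:chi}
\chi_{j+1}\leq\chi_j\leq\theta\pi_j,\qquad j\in[m].
\end{equation}

For $2\leq j<m$, exchanging $j$ and $j+1$ maps the samples with $1,j+1\in\I$ injectively to samples with $1,j\in\I$. This gives the first inequality, which is trivial for $j=1$ and $j=m$.

For the second one, note that $\chi_1=\PP(1,2\in\tau)=\theta\pi_1$. Let $j\geq2$ and $X=|\tau\cap[j-1]|$. Given $j\in\tau$, the mean of $X$ is $(j-1)\theta$, and $j\in\I$ holds exactly when $X\leq\delta-1$. Conditioning further on this event cannot increase the mean. Hence
$$(j-1)\chi_j=\E[X\mathbf{1}_{\{j\in\I\}}]\leq(j-1)\theta\pi_j,$$
and \eqref{eq:chi} follows.

Now, writing $\chi_{\max\{i,j\}}=\sum_{l\geq\max\{i,j\}}(\chi_l-\chi_{l+1})$, we obtain
$$
\E\|A_\I^Ty_\I\|_2^2=\sum_{j=1}^m(\pi_j-\chi_j)\|A^{(j)}\|_2^2\,y_j^2+\sum_{l=1}^m(\chi_l-\chi_{l+1})\|A_{[l]}^Ty_{[l]}\|_2^2 .
$$
All coefficients are nonnegative by \eqref{eq:chi}, and $\|A_{[l]}^Ty_{[l]}\|_2^2\leq\lmax\|y_{[l]}\|_2^2$. Therefore
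$$
\E\|A_\I^Ty_\I\|_2^2\leq\sum_{j=1}^m\big(\pi_jR+\chi_j(\lmax-R)\big)y_j^2\leq\Lambda_2\sum_{j=1}^m\pi_jy_j^2,
$$
which is the assertion.
\end{proof}

The second lemma uses the exactness of the projection. We reveal the block one row at a time, as in the familiar comparison of a block step with successive single-row steps. The new observation is that the rows ranked too low to be selected are controlled by the progress of the step itself.

\begin{lemma}\label{lem:discard}
If $e\in\mathrm{range}(A^T)$ and $|A^{(1)}e|\geq\dots\geq|A^{(m)}e|$, then
$$\E\|P_\I e\|_2^2\geq\frac{\beta}{m}\frac{\lmin}{\Lambda_3}\|e\|_2^2 .$$
\end{lemma}
\begin{proof}
Let $J+1$ be the smallest element of $\tau\setminus\I$, with $J=m$ if $\beta=\delta$. Given $J$, the set $\I$ is a uniform $\delta$-subset of $[J]$. We generate it by drawing $i_1,\dots,i_\delta$ from $[J]$ without replacement. Put
$$\Delta=\|P_\I e\|_2^2,\qquad w_0=e,\qquad w_j=e-P_{\{i_1,\dots,i_j\}}e .$$
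The ranges of these projectors are nested, so $\|e-w_j\|_2^2\leq\Delta$, $\|w_j\|_2^2\geq\|e\|_2^2-\Delta$, and
$$
\|w_j\|_2^2-\|w_{j+1}\|_2^2=\|P_{\{i_1,\dots,i_{j+1}\}}w_j\|_2^2\geq(A^{(i_{j+1})}w_j)^2/R .
$$
The rows $i_1,\dots,i_j$ annihilate $w_j$. Hence, given $J,i_1,\dots,i_j$, the right-hand side has mean $\|A_{[J]}w_j\|_2^2/(R(J-j))$. Summing over $j$ gives
\begin{equation}\label{eq:top}
\sum_{j=0}^{\delta-1}\E\big[\|A_{[J]}w_j\|_2^2\,\big|\,J\big]\leq RJ\,\E[\Delta\,|\,J].
\end{equation}
For $i>J$, the ordering gives $|A^{(i)}e|\leq|A^{(i_1)}e|=|A^{(i_1)}P_\I e|\leq\sqrt{R\Delta}$. Thus
\begin{equation}\label{eq:bottom}
|A^{(i)}w_j|\leq|A^{(i)}e|+\sqrt{R}\,\|e-w_j\|_2\leq2\sqrt{R\Delta},\qquad i>J.
\end{equation}
Since $w_j\in\mathrm{range}(A^T)$, it follows from \eqref{eq:bottom} that
$$\lmin(\|e\|_2^2-\Delta)\leq\|Aw_j\|_2^2\leq\|A_{[J]}w_j\|_2^2+4R(m-J)\Delta .$$
Averaging over $j=0,\dots,\delta-1$ and using \eqref{eq:top}, we get
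\begin{equation}\label{eq:givenJ}
\E[\Delta\,|\,J]\geq\frac{\lmin\|e\|_2^2}{\lmin+R\big(J/\delta+4(m-J)\big)} .
\end{equation}
The $l$th smallest element of $\tau$ has mean $l\frac{m+1}{\beta+1}$. So $\E(m-J)=(\beta-\delta)\frac{m+1}{\beta+1}\leq(\beta-\delta)\frac m\beta$, and
$$
\E\Big[\frac J\delta+4(m-J)\Big]\leq\frac m\delta+\Big(4-\frac1\delta\Big)(\beta-\delta)\frac m\beta=\frac m\beta\big(1+4(\beta-\delta)\big).
$$
Jensen's inequality applied to \eqref{eq:givenJ} completes the proof.
\end{proof}

Algorithm \ref{alg} recalls the method of \cite{ZL}. That paper leaves the treatment of equal residuals open. We break ties by index, as a stable sort does.

\begin{algorithm}
\caption{The RB-SKM method \cite{ZL}}\label{alg}
\begin{algorithmic}[1]
\STATE Input: integers $1\leq\delta\leq\beta\leq m$ and a vector $x^0$.
\FOR{$k=0,1,2,\dots$}
\STATE Draw a uniformly random $\beta$-subset $\tau_k$ of $[m]$.
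\STATE Rank $\tau_k$ by nonincreasing $|r_i^k|$, with the smaller index first in a tie.
\STATE Let $\I_k$ consist of the first $\delta$ indices, and set $x^{k+1}=x^k+A_{\I_k}^\dagger r^k_{\I_k}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We can now state the improved convergence theorem.

\begin{theorem}\label{th:upper}
Let $x^0\in\mathrm{range}(A^T)$, and define
$$
\Lambda=\min\{\Lambda_1,\Lambda_2,\Lambda_3\}\quad\text{and}\quad
\zeta_k=\frac{\E^k\|r^k_{\tau_k}\|_2^2}{\E^k\|r^k_{\I_k}\|_2^2}.
$$
As long as $x^k\neq x^\star$, we have $1\leq\zeta_k\leq\min\{\xi_k,\beta\}/\delta$, and the RB-SKM method satisfies
\begin{equation}\label{eq:new}
\E^k\|x^{k+1}-x^\star\|_2^2\leq\Big(1-\frac1{\zeta_k}\frac\beta m\frac{\lmin}{\Lambda}\Big)\|x^k-x^\star\|_2^2 .
\end{equation}
In particular, for all $k\geq0$,
\begin{equation}\label{eq:uniform}
\E\|x^k-x^\star\|_2^2\leq\Big(1-\frac\delta m\frac{\lmin}{\Lambda}\Big)^k\|x^0-x^\star\|_2^2 .
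\end{equation}
\end{theorem}
\begin{proof}
The bounds on $\zeta_k$ follow from
$$\|r^k_{\tau_k}\|_2^2\geq\|r^k_{\I_k}\|_2^2\geq\max\Big\{\delta\min_{i\in\I_k}(r_i^k)^2,\ \frac\delta\beta\|r^k_{\tau_k}\|_2^2\Big\}.$$
The error $e^k=x^k-x^\star$ lies in $\mathrm{range}(A^T)$ and satisfies
\begin{equation}\label{eq:pyth}
e^{k+1}=e^k-P_{\I_k}e^k,\qquad\|e^{k+1}\|_2^2=\|e^k\|_2^2-\|P_{\I_k}e^k\|_2^2 .
\end{equation}
Given $x^k$, rank all $m$ rows by the rule in Algorithm \ref{alg} and relabel them in this order. Then $\I_k$ consists of the $\delta$ smallest elements of $\tau_k$, so both lemmas apply. Since $\zeta_k\geq1$, Lemma \ref{lem:discard} gives \eqref{eq:new} with $\Lambda_3$ in place of $\Lambda$.

Next, let $u=A_{\I_k}^TA_{\I_k}e^k$ and
$$g=\E^k\|A_{\I_k}e^k\|_2^2=\frac1{\zeta_k}\frac\beta m\|Ae^k\|_2^2\geq\frac1{\zeta_k}\frac\beta m\lmin\|e^k\|_2^2 .$$
The definition of $\Lambda_1$ and Lemma \ref{lem:eso} give $\E^k\|u\|_2^2\leq\min\{\Lambda_1,\Lambda_2\}\,g$. Since $u^TP_{\I_k}e^k=\|A_{\I_k}e^k\|_2^2$, the Cauchy-Schwarz inequality yields
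$$g^2\leq\E^k\|u\|_2^2\;\E^k\|P_{\I_k}e^k\|_2^2 .$$
Hence $\E^k\|P_{\I_k}e^k\|_2^2\geq g/\min\{\Lambda_1,\Lambda_2\}$, and \eqref{eq:new} follows from \eqref{eq:pyth}. Using $\zeta_k\leq\beta/\delta$ and taking full expectations gives \eqref{eq:uniform}.
\end{proof}

\begin{remark}[comparison with \eqref{eq:old}]
Since $1/\zeta_k\geq\delta/\xi_k$, the reduction guaranteed by \eqref{eq:new} is at least $\Lambda_1/\Lambda\geq1$ times that guaranteed by \eqref{eq:old}, at every iterate. Passing from $\xi_k$ to $\zeta_k$ is elementary and parallels the analysis of the block Gauss-Southwell rule \cite{NLS}. The substance lies in $\Lambda_2$ and $\Lambda_3$, each of which can gain a factor of order $\delta$.

For $\Lambda_2$, let $n\geq\beta$, and let $A$ list each coordinate vector of $\mathbb{R}^n$ consecutively $m/n\geq\beta$ times. Then $\Lambda_1=\delta$ and $\Lambda_2\leq2$. For $\Lambda_3$, let $A$ be standardized of rank at least $\beta$, with all inner products of rows at least $1/2$. Then $\Lambda_1,\Lambda_2\geq\delta/2$, whereas $\Lambda_3\leq4(\beta-\delta)+2$.
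\end{remark}

\begin{remark}[connection to BSKM1]
For $\beta=m$, the method is the BSKM1 method \cite{ZL21} with a fixed block size. If $\delta>m/2$, then $r^k$ has fewer than $\delta$ nonzero entries for every $k\geq1$. So \eqref{eq:old} guarantees no progress after the first step, for any matrix, while \eqref{eq:uniform} gives a linear rate.
\end{remark}

\begin{remark}[connection to Motzkin, SKM and RK]
For $\delta=1$ and standardized $A$, we have $\Lambda=1$, and $\zeta_k$ is the dynamic range of Haddock and Ma \cite{HM}. Thus \eqref{eq:new} reduces to their bound, which includes the Motzkin method ($\beta=m$) and the RK method ($\beta=1$).
\end{remark}

\begin{remark}[connection to RBK]\label{rem:rbk}
For $\beta=\delta$, the block is uniform and $\Lambda_3$ gives the factor $(1+\delta\lmin/(mR))^{-1}$. To first order, this is the usual bound for $\delta$ uniform single-row steps. We claim no novelty in this case or in the case $\delta=1$.
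\end{remark}

\begin{remark}[pseudoinverse-free update]
In the spirit of \cite{Nec}, one may use $x^{k+1}=x^k+\Lambda_2^{-1}A_{\I_k}^Tr^k_{\I_k}$ instead. In the notation of the proof, the expected reduction is then $2g/\Lambda_2-\E^k\|u\|_2^2/\Lambda_2^2\geq g/\Lambda_2$. So \eqref{eq:new} and \eqref{eq:uniform} hold for this update with $\Lambda_2$ in place of $\Lambda$.
\end{remark}

For standardized matrices, we obtain the rate announced in \eqref{eq:K}.

\begin{corollary}\label{cor}
If $A$ is standardized, $\lmax\leq L$ and $x^0\in\mathrm{range}(A^T)$, then
$$\E\|x^k-x^\star\|_2^2\leq\Big(1+\frac{\delta}{4K}\frac{\lmin}{m}\Big)^{-k}\|x^0-x^\star\|_2^2 .$$
\end{corollary}
\begin{proof}
If $K=\delta$ or $K=1+\beta L/m$, then $\Lambda\leq K$, and we use \eqref{eq:uniform} with $1-a\leq(1+a)^{-1}$. If $K=\beta-\delta+1$, then Lemma \ref{lem:discard} and \eqref{eq:pyth} give the factor $\big(1+\frac{\beta}{4K-3}\frac{\lmin}{m}\big)^{-1}$ at each step.
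\end{proof}

\section{Sharpness results}\label{sec:lower}

We now show that the speedup $\delta/K$ in Corollary \ref{cor} cannot be improved. One bad step would not establish this, since a greedy method might leave a bad configuration at once. We therefore give a criterion for slow convergence over the whole run, and then construct matrices that meet it.

\subsection{A criterion for slow convergence}

The criterion says that the error decays slowly if the selected blocks are nearly orthogonal to an isolated eigenvector. Rare exceptions are allowed. As before, $e^k=x^k-x^\star$, and $\PP^k$ denotes probability given the first $k$ iterations.

\begin{lemma}\label{lem:slow}
Let $A$ be standardized with $n\geq2$. Let $v$ be a unit eigenvector of $A^TA$ such that $\|Az\|_2^2\geq\lambda'\|z\|_2^2$ for all $z\perp v$. Suppose that a set $\G\subseteq\mathbb{R}^n$ and numbers $0\leq\omega\leq\lambda'/(128m)$ and $\Omega\leq1/16$ satisfy
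\begin{enumerate}
\item[(i)] $\|P_\I v\|_2^2\leq\Omega$ for every $\delta$-subset $\I$ of $[m]$;
\item[(ii)] $\E^k\|P_{\I_k}v\|_2^2\leq\omega$ whenever $e^k\in\G$;
\item[(iii)] $\Omega\,\PP^k(e^{k+1}\notin\G)\leq\omega$ for every $e^k$.
\end{enumerate}
If $e^0=v$, then $\E\|e^k\|_2^2\geq\frac12(1-32\omega)^k$ for all $k\geq0$.
\end{lemma}
\begin{proof}
Write $e^k=\alpha_kv+z^k$ with $z^k\perp v$, and let $B_k$ be the indicator of $e^k\notin\G$. Define
$$Q_k=2\alpha_k^2-\|e^k\|_2^2=\|e^k\|_2^2-2\|z^k\|_2^2,\qquad W_k=Q_k-8\Omega B_k\|e^k\|_2^2 .$$
Since $8\Omega\leq1/2$, we have
\begin{equation}\label{eq:W}
W_k\leq\|e^k\|_2^2\leq2W_k+4\|z^k\|_2^2,\qquad W_0\geq\tfrac12 .
\end{equation}
Let $P=P_{\I_k}$. By \eqref{eq:pyth}, $\alpha_{k+1}=\alpha_k-(Pv)^TPe^k$, and so
\begin{align*}
Q_{k+1}&\geq Q_k-4|\alpha_k|\,\|Pv\|_2\|Pe^k\|_2+\|Pe^k\|_2^2\\
&\geq Q_k-8\|Pv\|_2^2\|e^k\|_2^2+\tfrac12\|Pe^k\|_2^2 .
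\end{align*}
The block contains a sampled row of largest residual. Hence
$$\E^k\|Pe^k\|_2^2\geq\E^k\max_{i\in\tau_k}(A^{(i)}e^k)^2\geq\frac{\|Ae^k\|_2^2}{m}\geq\frac{\lambda'}m\|z^k\|_2^2 .$$
By (i) and (ii), $\E^k\|Pv\|_2^2\leq\omega+\Omega B_k$. By (iii) and \eqref{eq:pyth}, $\Omega\,\E^k[B_{k+1}\|e^{k+1}\|_2^2]\leq\omega\|e^k\|_2^2$. Combining these estimates with \eqref{eq:W}, we get
\begin{align*}
\E^kW_{k+1}&\geq W_k-16\omega\|e^k\|_2^2+\frac{\lambda'}{2m}\|z^k\|_2^2\\
&\geq(1-32\omega)W_k+\Big(\frac{\lambda'}{2m}-64\omega\Big)\|z^k\|_2^2\geq(1-32\omega)W_k .
\end{align*}
Here $32\omega<1$ because $\lambda'\leq m$. Taking full expectations and using \eqref{eq:W} proves the lemma.
\end{proof}

\subsection{A matching lower bound for the RB-SKM method}

We use three standard facts. First,
\begin{equation}\label{eq:cert}
A_\I y=A_\I v\quad\text{implies}\quad\|P_\I v\|_2=\|P_\I y\|_2\leq\|y\|_2 .
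\end{equation}
Second, let $f_1,\dots,f_d\in\mathbb{R}^{d-1}$ form a \emph{regular simplex}, i.e., they are unit vectors with pairwise inner products $-1/(d-1)$. Then $\sum_if_i=0$ and $\sum_if_if_i^T=\frac d{d-1}I$. For a proper subset $S$ of $[d]$, the vector $z=\frac{d-1}{d-|S|}\sum_{i\in S}f_i$ satisfies
\begin{equation}\label{eq:simplex}
f_i^Tz=1\quad(i\in S),\qquad\|z\|_2^2\leq\frac{d\,|S|}{d-|S|}.
\end{equation}
Permutation-invariant Gram matrices of this type have been used before as hard instances for block Gauss-Seidel methods \cite{Tu}. Third, a hypergeometric variable $X$ obeys the Chernoff bound \cite[Theorems 2.1 and 2.10]{JLR}
\begin{equation}\label{eq:chernoff}
\PP(|X-\E X|\geq a)\leq2\exp\Big(-\frac{a^2}{2\E X+a}\Big),\qquad a>0 .
\end{equation}

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let
$$1\leq\delta\leq\beta\leq m,\qquad m\geq32\delta,\qquad L\geq2,\qquad0<\lambda\leq\frac c\beta\min\Big\{L,\frac m\beta\Big\},$$
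and let $K$ be as in \eqref{eq:K}. Then there are a standardized matrix $A$ with $m$ rows, full column rank, $\lmin=\lambda$ and $\lmax\leq L$, and a vector $x^0\neq x^\star$, such that Algorithm \ref{alg} satisfies
$$\E\|x^k-x^\star\|_2^2\geq\frac12\Big(1-C\frac\delta K\frac{\lmin}{m}\Big)^k\|x^0-x^\star\|_2^2,\qquad k\geq0 .$$
\end{theorem}
\begin{proof}
The constants $C,C_1,C_2$ below do not depend on $c$. We take $c<1/C$ small enough for finitely many absolute requirements. In each construction, $v$ is the first coordinate vector, $b=0$ and $x^0=v$. The integer
$$q=\max\big\{1,\lfloor\min\{L/2,\ m/(32\beta)\}\rfloor\big\}$$
satisfies
\begin{equation}\label{eq:q}
2q\leq L,\qquad32\delta q\leq m,\qquad q\leq m/\beta,\qquad\lambda\leq64cq/\beta .
\end{equation}

\emph{Step 1: the case $K\leq10^6$.} Let $d=\lfloor m/q\rfloor-1$. Then $dq\geq m/2$, $d\geq2\delta$ and $q\leq m-dq<2q$. Take a regular simplex $g_1,\dots,g_d$ and put $\eta=\sqrt{\lambda/(dq)}$, so that $\eta^2\leq1/2$. Let $A$ consist of $q$ copies of each row $(\eta,\sqrt{1-\eta^2}\,g_l^T,0)$ and $m-dq$ copies of $(0,0,1)$. Then $A^TA$ is diagonal. Its first entry is $\lambda$, and the others lie in $[q/2,2q]\subseteq[\lambda,L]$.

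A block involves at most $\delta\leq d/2$ of the vectors $g_l$. Take $z$ from \eqref{eq:simplex} for these vectors, and apply \eqref{eq:cert} with $y=(0,\eta z/\sqrt{1-\eta^2},0)$. This gives $\|P_\I v\|_2^2\leq4\delta\eta^2\leq8\delta\lambda/m$. By \eqref{eq:q}, Lemma \ref{lem:slow} applies with $\G=\mathbb{R}^n$, $\lambda'=q/2$ and $\omega=\Omega=8\delta\lambda/m$. Since $K$ is bounded, the theorem follows in this case.

\emph{Step 2: the matrix for $K>10^6$.} We use $N$ large classes of identical rows, each contributing $\kappa$ rows to the sample on average. Put
$$
\sigma=\min\Big\{\beta-\delta,\frac\beta4\Big\},\quad h=\Big\lfloor\frac{Km}{32\beta}\Big\rfloor,\quad\kappa=\frac{\beta h}m,\quad N=\Big\lfloor\frac{7\sigma}{2\kappa}\Big\rfloor,\quad H=N\kappa .
$$
The definition of $K$ gives $\sigma\geq K/4$ and $L\geq(K-1)m/\beta$. Therefore
\begin{equation}\label{eq:par}
10^4\leq\frac K{64}\leq\kappa\leq\min\Big\{\frac\sigma8,\delta\Big\},\qquad\frac{27\sigma}8\leq H\leq\frac{7\sigma}2,\qquad q\leq\frac m\beta\leq h\leq\frac L2 .
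\end{equation}
Moreover $Nh=Hm/\beta\leq7m/8$, so $m-Nh\geq m/8\geq4\delta q$. Hence $d=\lfloor(m-Nh)/q\rfloor-1$ satisfies $dq\geq m/16$, $d\geq2\delta$ and $q\leq m-Nh-dq<2q$. Set
$$t=\frac{dq}{mH}\in\Big[\frac1{16H},\frac1H\Big],\qquad\eta=\Big(\frac{\lambda}{Nh+dq/\beta}\Big)^{1/2}.$$
Take regular simplices $f_1,\dots,f_N$ and $g_1,\dots,g_d$. The rows of $A$ are, in this order,
$$
\begin{array}{ll}
(0,\ 0,\ 0,\ 0,\ 1), & m-Nh-dq\text{ copies};\\[2pt]
(\eta/\sqrt\beta,\ -1/\sqrt\beta,\ 0,\ \gamma'g_l^T,\ 0), & q\text{ copies for each }l\in[d];\\[2pt]
(\eta,\ t,\ \gamma f_j^T,\ 0,\ 0), & h\text{ consecutive copies for each }j\in[N].
\end{array}
$$
Here $\gamma,\gamma'>0$ are chosen to give unit rows, and $\gamma^2,\gamma'^2\geq1/2$ because $\eta,t,1/\sqrt\beta\leq1/2$. We call the $N$ groups in the last line the \emph{heavy classes}.

The first two columns are orthogonal since $Nht=dq/\beta$. With the properties of the simplices, this gives
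$$
A^TA=\mathrm{diag}\Big(\lambda,\ \frac{(1+t)dq}\beta,\ \frac{\gamma^2hN}{N-1}I,\ \frac{\gamma'^2qd}{d-1}I,\ m-Nh-dq\Big).
$$
By \eqref{eq:par}, all entries but the first lie in $[q/16,L]$. Thus $\lmin=\lambda$ and $\lmax\leq L$, and we take $\lambda'=q/16$.

\emph{Step 3: projections of $v$.} Let a $\delta$-subset $\I$ meet $\nu$ heavy classes. By \eqref{eq:simplex}, there is $z'$ with $\|z'\|_2^2\leq2\delta\leq2\beta$ and $g_l^Tz'=1$ for all $g_l$ occurring in $A_\I$. The vector
$$y=\eta\Big(0,\ \frac1t,\ 0,\ \frac{1+1/t}{\gamma'\sqrt\beta}z',\ 0\Big)$$
satisfies $A_\I y=A_\I v$. So \eqref{eq:cert} gives
$$\|P_\I v\|_2^2\leq\eta^2\big(t^{-2}+4(1+1/t)^2\big)\leq17\eta^2/t^2\leq4352H^2\eta^2=:\Omega .$$
Since $\eta^2\leq\lambda/(Nh)=\beta\lambda/(mH)$ and $H\leq\beta$, we have $\Omega\leq4352c\leq1/16$. This is condition (i).

If $N-\nu\geq N/28$, a better bound holds. Take $z$ from \eqref{eq:simplex} for the $\nu$ vectors $f_j$ in $A_\I$, and apply \eqref{eq:cert} with $y=\eta\big(0,0,z/\gamma,z'/(\gamma'\sqrt\beta),0\big)$. We obtain
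\begin{equation}\label{eq:good}
\|P_\I v\|_2^2\leq(56\nu+4)\eta^2\qquad\text{if }N-\nu\geq N/28 .
\end{equation}

\emph{Step 4: the selected blocks.} Fix $e^k$, and let $\nu$ now refer to $\I_k$. The rows of a heavy class have equal residuals and consecutive indices, so they are consecutive in the ranking. Thus $\nu>j$ forces the $j$ highest-ranked heavy classes to contain fewer than $\delta$ sampled rows. For $j\kappa\geq2\delta$, this has probability at most $2\exp(-j\kappa/10)$ by \eqref{eq:chernoff}. Summing over $j$ gives $\E^k\nu\leq2\delta/\kappa+2\leq4\delta/\kappa$, and hence
\begin{equation}\label{eq:nu}
\E^k\nu\leq\bar\nu:=\min\{N,4\delta/\kappa\},\qquad\bar\nu\geq1 .
\end{equation}

Call $\tau_k$ \emph{typical} if, for every $j$, each union of $j$ heavy classes contains between $j\kappa-\sigma/8$ and $j\kappa+\sigma/8$ sampled rows. By \eqref{eq:par}, $N+1\leq4\sigma/\kappa\leq\sigma/2500$. So \eqref{eq:chernoff} and a union bound show that $\tau_k$ is atypical with probability at most
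$$2^{N+1}\exp(-\sigma/456)\leq\exp(-\sigma/1000)=:p .$$
We now choose $\G$ so that every typical sample has the following two properties:
\begin{equation}\label{eq:claim}
e^{k+1}\in\G;\qquad\text{if }e^k\in\G,\text{ then }N-\nu\geq N/28 .
\end{equation}

Suppose first that $\beta-\delta\geq\beta/4$, so that $\sigma=\beta/4$ and $\delta\leq3\sigma$. Take $\G=\mathbb{R}^n$. The block contains all sampled rows of at least $\nu-1$ heavy classes, so $(\nu-1)\kappa-\sigma/8\leq3\sigma$. By \eqref{eq:par}, $\nu\kappa\leq26\sigma/8$, and so $(N-\nu)\kappa\geq\sigma/8\geq H/28$. This proves \eqref{eq:claim}.

Suppose next that $\beta-\delta<\beta/4$, so that exactly $\sigma$ sampled rows are discarded. Let $j_0=\lceil\sigma/(2\kappa)\rceil$, which gives $\sigma/2\leq j_0\kappa\leq5\sigma/8$. Let $\G$ be the set of vectors annihilated by at least $j_0$ heavy classes. The classes missed by $\I_k$ contain at most $\sigma$ sampled rows, so $(N-\nu)\kappa\leq9\sigma/8$. Hence $\nu\kappa\geq18\sigma/8\geq j_0\kappa$. Since $A_{\I_k}e^{k+1}=0$, we get $e^{k+1}\in\G$.

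If, in this second case, $e^k\in\G$, then the ranking ends with $j_0$ heavy classes. Indeed, zero residuals come last, and the heavy rows have the largest indices. These $j_0$ classes contain at most $j_0\kappa+\sigma/8\leq\sigma$ sampled rows, all of which are therefore discarded. So $(N-\nu)\kappa\geq\sigma/2\geq H/28$, and \eqref{eq:claim} holds again.

\emph{Step 5: conclusion.} By \eqref{eq:good}, \eqref{eq:nu} and \eqref{eq:claim}, conditions (ii) and (iii) hold with
$$\omega=60\bar\nu\eta^2+p\Omega .$$
Since $H\leq7\sigma/2$ and $\sigma^2\exp(-\sigma/1000)$ is bounded, we have $p\Omega\leq C_1\eta^2\leq C_1\bar\nu\eta^2$. Also $\bar\nu/N\leq5\delta/\beta$. This follows from $H\geq27\beta/32$ in the first case of Step 4, and from $\delta>3\beta/4$ in the second. Therefore
$$\bar\nu\eta^2\leq\frac{\bar\nu\lambda}{Nh}\leq\frac{5\delta\lambda}{\kappa m}\leq320\frac{\delta\lambda}{Km},$$
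and so $\omega\leq C_2\delta\lambda/(Km)$. By \eqref{eq:q}, $\omega\leq64cC_2q/m\leq\lambda'/(128m)$ for small $c$. Lemma \ref{lem:slow} now gives the theorem.
\end{proof}

\begin{remark}[iteration complexity]
Fix parameters as in Theorem \ref{th:lower} and a tolerance $\varepsilon\leq1/4$. Among standardized matrices with $\lmin=\lambda$ and $\lmax\leq L$, the worst-case number of iterations needed to reduce the mean squared error by the factor $\varepsilon$ is
$$\Theta\Big(\frac K\delta\,\frac m\lambda\,\log\frac1\varepsilon\Big),$$
with absolute implied constants. This combines Corollary \ref{cor} and Theorem \ref{th:lower}.
\end{remark}

\begin{remark}[the impact of $\beta$ and $\delta$]
For large $\delta$, a speedup of order $\delta$ is guaranteed exactly when $\beta=O(m/L)$ or $\beta-\delta=O(1)$. So the sample size can safely be raised to the stable rank $m/\lmax$. At the other extreme, $K=\delta$ when $\beta\geq2\delta$ and $L\geq m\delta/\beta$. On the matrix of Theorem \ref{th:lower}, the method then converges at a rate of the single-row order $\lmin/m$. By Remark \ref{rem:rbk}, uniform blocks of the same size need fewer iterations on this matrix, by a factor of order $\delta$.
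\end{remark}

\section{Concluding remarks}\label{sec:end}

We have strengthened the convergence theorem of \cite{ZL} for every consistent system, and determined the worst-case rate of the RB-SKM method on standardized systems up to an absolute constant. The upper bound holds for any tie-breaking order fixed before the sample is drawn. The lower bound uses the smallest-index rule, and its constants are large and not optimized. It would be useful to find the sharp constants, and to extend the lower bound to random tie-breaking, to blocks with $\delta>m/32$, and to matrices that are better conditioned than Theorem \ref{th:lower} allows.

\end{document}
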